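# The Exact Exponent of the Number of Model Fits Needed to Find Weak Interactions

Claude

*Autonomous unpublished manuscript*

A variable that acts mainly through an interaction may leave a faint trace in smaller models, and stepwise algorithms follow such traces to avoid exhaustive search. We determine how much they can save. Suppose that a regression function depends on a fixed, known number of $p$ variables, is observed in Gaussian white noise, and has analysis-of-variance components on the scale of the detection boundary. We show that, above the statistical threshold for selection, finding the variables takes $p^{\kappa+o(1)}$ model fits, where $\kappa$ is an explicit, generally non-integer function of the strengths of the components. A simple sampling algorithm attains this exponent. No adaptive procedure improves on it, even with exact inner products between the data and arbitrary functions of all $p$ variables. For acyclic patterns of interaction, $\kappa$ is also the exponent of total running time. We obtain a second exact exponent for multilinear regression with independent Gaussian covariates, where sample size is any positive power of $p$ and the data are accessed through interaction scores or whole columns.

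## 1. INTRODUCTION

Choosing $r$ explanatory variables out of $p$ by exhaustive search requires of order $p^r$ model fits. When computation is ignored, the statistical limits of the problem are well understood. For nonparametric models see Comminges and Dalalyan (2012), Ingster and Stepanova (2014) and Stepanova and Turcicova (2025), and for a general information-theoretic account see Scarlett and Cevher (2017).

Practical methods build large models from promising small ones. Examples include marginal screening (Fan and Lv, 2008), forward search (Ferraty *et al.*, 2010; Azadkia and Chatterjee, 2021) and hierarchical interaction screening (Hao and Zhang, 2014). Ferraty and Hall (2014) observed that a variable can be useful without standing out. With a budget of $q$ fits per step, their algorithm NOVAS keeps the best $\sqrt q$ subsets and fits all their pairwise unions. At linear cost, a variable ranked as low as $\sqrt p$ stays in contention. They doubted that this rank requirement could be dropped without resort to a parametric model. Their work raises the question that we study: given traces of specified strengths, what is the least budget with which any procedure can follow them?

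Existing complexity theory does not answer this question. Leap complexity (Abbe *et al.*, 2023; Joshi *et al.*, 2024) gives the exponent of the number of statistical queries needed to learn a fixed sparse function. It is an integer, and depends only on which components are nonzero. Its lower bounds also allow an adversary to perturb each answer. With $n$ observations, a perturbation of size $(2n^{-1}\log p)^{1/2}$, the largest sampling error among $p$ fits, erases the traces that NOVAS exploits. Query bounds with random noise are known for some particular problems, such as planted cliques (Rácz and Schiffer, 2020).

We give the exact exponent for every pattern of main effects and interactions on a fixed number of variables. It reduces to leap complexity when all effects are strong. In the white noise model, the components may range over nonparametric classes, and the lower bound allows unlimited adaptivity, reuse of the data and side computation. In Gaussian multilinear regression, the result allows $p$ to be much larger than $n$.

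Section 2 describes the algorithm. Section 3 defines the exponent and evaluates it in examples. The theorems are in Section 4, and their proofs are in Appendix A.

## 2. METHODOLOGY

### 2.1. Measuring evidence and cost.

Write $[r]=\{1,\dots,r\}$. The regression function $g$ depends only on the variables in $S=\pi([r])$, where $\pi:[r]\to[p]$ is an unknown injection. The integer $r$ is fixed and known, and $p\to\infty$. We consider two models.

*Model W (white noise).* We observe $dY(x)=g(x)\,dx+n^{-1/2}dW(x)$ on $[0,1]^p$. Let $1,\phi_1,\phi_2,\dots$ be an orthonormal basis of $L^2[0,1]$. For $J\subseteq[p]$ and $\ell\in\{1,2,\dots\}^J$, put
$$
Z_{J,\ell}=n^{1/2}\int\prod_{j\in J}\phi_{\ell_j}(x_j)\,dY(x)=\theta_{J,\ell}+\xi_{J,\ell},\tag{2.1}
$$
where the $\xi_{J,\ell}$ are independent $N(0,1)$. The block $\theta_J=(\theta_{J,\ell})_\ell$ represents the analysis-of-variance component, or *effect*, of $J$. Two operations are available, each at unit cost.

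- A *fit* of a set $T$, with $|T|\le r$, returns the blocks $Z_J$ for all $J\subseteq T$. This is the whole observation integrated over the variables outside $T$, so any smoother and any weighted criterion may be applied to it.
- An *inner product* returns $\int f\,dY$ for any chosen $f\in L^2([0,1]^p)$.

For each nonempty $J$ with $|J|\le r$ we choose a P-value $P_J\in(0,1]$, computed from $Z_J$, such that $\Pr(P_J\le u)\le u$ when $\theta_J=0$.

*Model R (regression).* We observe $n$ independent copies of $(X,Y)$, where
$$
Y=\sum_{\emptyset\ne I\subseteq[r]}\gamma_I\prod_{i\in I}X_{\pi(i)}+\zeta,\tag{2.2}
$$
and $X_1,\dots,X_p,\zeta$ are independent $N(0,1)$. The responses are available free. A fit of $T$, with $|T|\le r$, costs 1 and returns the scores
$$
Z_J=n^{-1/2}\sum_{k=1}^nY_k\prod_{j\in J}X_{kj},\qquad J\subseteq T.
$$
A whole column $(X_{1j},\dots,X_{nj})$ may be *read* at cost $n$. Here we put $P_J=\exp(-Z_J^2/2)$.

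In either model, a *procedure* is an adaptive, possibly randomized sequence of operations. Any amount of computation is allowed between operations.

### 2.2. Overview of algorithm.

We give each $r$-set a weight that combines, as in Fisher's method, the P-values of those of its subsets that have been examined. We draw sets in proportion to their weights, fit them, and repeat. This resembles the posterior sampling of Thompson (1933), but needs no prior for the effects. The first round amounts to marginal screening. Later rounds favour combinations of promising pieces, although no variable is ever discarded.

### 2.3. Details of algorithm.

*Step 1: Initial weights.* Put $e(J)=1$ for every nonempty $J$ with $|J|\le r$. At any time, the weight of an $r$-set $T$ is
$$
\prod_{\emptyset\ne J\subseteq T}e(J).\tag{2.3}
$$

*Step 2: Sampling and fitting.* Draw $q$ independent $r$-sets with probabilities proportional to (2.3), and fit them. In Model R, also read the columns in the first $\lfloor q/n\rfloor$ of these sets. Call $J$ *seen* if it lies in a fitted set, or if all its columns have been read. Put $e(J)=1/P_J$ for every seen $J$. Perform $2^r$ rounds of this step.

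*Step 3: Model choice.* Among the sets drawn, return one of greatest weight.

### 2.4. Practical issues.

The cost is $O(q)$. Apart from the choice of tests, the only inputs are $r$ and $q$.

Drawing the sets requires no access to the data, but a direct implementation uses of order $p^r$ arithmetic operations. Theorem 3 removes this overhead in Model W when the pattern of effects is acyclic. For other patterns we claim optimality only for the cost defined in Section 2.1.

## 3. ASSESSING PERFORMANCE

### 3.1. The exponent.

Each nonempty $I\subseteq[r]$ has a *strength* $a_I\ge0$. Informally, the effect of $\pi(I)$ produces a P-value of about $p^{-a_I}$; the definition is in Section 4.2. A single coefficient of size $(2an^{-1}\log p)^{1/2}$ has strength $a$, as in Donoho and Jin (2004). If it is a main effect and $a<1$, its variable has marginal rank $p^{1-a+o_P(1)}$.

Let $\mathcal E=\{I:a_I>0\}$, assumed nonempty. For any nonnegative array $b=(b_I)$, define
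$$
\Delta_b(K)=|K|-\sum_{I\subseteq K}b_I,\qquad
h_b(I)=\min_{I\subseteq K\subseteq[r]}\Delta_b(K)-\min_{B\subseteq[r]}\Delta_b(B).\tag{3.1}
$$
For $F\subseteq\mathcal E$, write $\Delta_F$ and $h_F$ when $b_I=a_I1\{I\in F\}$. We shall see that about $p^{h_F(I)}$ candidates for $\pi(I)$ remain once the effects in $F$ have been exploited.

One can fit all these candidates. In Model R, with $n=p^{\nu+o(1)}$, one can instead read the candidate columns for each member of $I$. This suggests the cost exponent
$$
c_F(I)=\min\Big\{h_F(I),\ \nu+\max_{i\in I}h_F(\{i\})\Big\},\tag{3.2}
$$
where we take $\nu=\infty$ in Model W. Define
$$
\kappa_\nu=\min_{I_1,\dots,I_{|\mathcal E|}}\ \max_t\ c_{\{I_1,\dots,I_{t-1}\}}(I_t),\qquad \kappa=\kappa_\infty,\tag{3.3}
$$
the minimum being over orderings of $\mathcal E$. Since $h_\emptyset(I)=|I|$, we have $\kappa_\nu\ge1$. The exponent is continuous and piecewise linear in the strengths.

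For $w\ge0$, start with $F=\emptyset$ and repeatedly add any $I\in\mathcal E\setminus F$ for which $c_F(I)\le w$. Call the final family $F(w)$. By Lemma 2 in the appendix, $c_F(I)$ cannot increase when $F$ grows. Hence $F(w)$ does not depend on the order of additions, and
$$
F(w)=\mathcal E\quad\text{if and only if}\quad w\ge\kappa_\nu.\tag{3.4}
$$

### 3.2. Influence of the main effects.

Let $r\ge2$. Suppose that the main effects have strengths $a_1,\dots,a_r$, that the $r$-way interaction has strength greater than $r$, and that there are no other effects. It is best to take the main effects first, so
$$
\kappa_\nu=\max\Big[1,\ \min\Big\{\sum_i(1-a_i)_+,\ \nu+\max_i(1-a_i)_+\Big\}\Big].\tag{3.5}
$$
In Model W the budget is therefore the larger of $p$ and the *product of the marginal ranks*, up to a factor $p^{o(1)}$. This has three consequences for the $\sqrt p$ rule.

First, for a pair with equal main effects, $\kappa_\nu=1$ exactly when $a_1=a_2\ge\frac12$. This holds in Model W, and in Model R whenever $\nu\ge\frac12$. Here the rank requirement of Ferraty and Hall is the true limit for near-linear cost.

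Second, for unequal main effects the rule can be improved. If $(a_1,a_2)=(0.9,0.1)$ then $\kappa=1$, whereas keeping both variables among the best $\sqrt q$ requires $q\ge p^{1.8-o(1)}$.

Third, if all $r$ variables have rank $\sqrt p$, then $\kappa=r/2$. For $r\ge3$, no procedure can turn such traces into a linear-cost search.

### 3.3. Influence of neighbouring interactions.

Take $r=5$, with all main effects of strength $\frac12$, with $a_{\{1,2\}}=a_{\{3,4\}}=\frac34$, and with $a_{\{1,3,5\}}>5$. The main effects alone leave $p^{3/2}$ candidates for the triple. Each pair can be examined at cost $p$. Neither pair is identified as a result, but the candidates for variables 1 and 3 fall to $p^{1/4}$ each. The triple then has exponent $\frac14+\frac14+\frac12$, so $\kappa=1$. This is why (3.1) minimizes over supersets of $I$.

### 3.4. Comparison with leap complexity.

If $a_I>r$ for every $I\in\mathcal E$, then both minima in (3.1) are attained at sets containing $\bigcup F$. Thus $h_F(I)=|I\setminus\bigcup F|$, and $\kappa$ is the leap of the set system $\mathcal E$ in the sense of Joshi *et al.* (2024).

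## 4. THEORETICAL PROPERTIES

### 4.1. Main results.

Selection of all of $S$ will be proved under the condition
$$
\sum_{I\not\subseteq B}a_I>r-|B|\qquad\text{for every }B\subsetneq[r].\tag{4.1}
$$
Assumptions (4.2) and (4.3) are stated in Section 4.2. They define the class of regression functions to which "uniformly" and "worst-case" refer.

**Theorem 1.** *Consider Model W under (4.2), and fix $\varepsilon>0$ and $w\ge0$.*

*(a) If (4.1) holds and $q=\lceil p^{\kappa+\varepsilon}\rceil$, the algorithm returns $S$ with probability converging to 1, uniformly.*

*(b) If $w<\kappa$, then for every procedure of cost at most $p^w$, the worst-case probability of returning $S$ converges to 0.*

*(c) Let $K\subseteq[r]$ be nonempty and put $h=h_{F(w)}(K)$. At cost $O(p^{w+\varepsilon})$ one can produce a list of $O(p^{h+\varepsilon})$ sets that includes $\pi(K)$ with probability converging to 1, uniformly. For every procedure of cost at most $p^w$ that lists at most $p^{h-\varepsilon}$ sets, the worst-case probability of including $\pi(K)$ converges to 0.*

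Part (c) describes what can be learned about every subset of the variables at every budget.

The lower bounds extend well beyond subset search. For any differentiable family of functions $f_\omega\in L^2$, a partial derivative of the least-squares criterion $\int f_\omega^2-2\int f_\omega\,dY$ requires one inner product. Thus, in Model W, gradient descent on any such family cannot find $S$ throughout the class unless the number of parameters times the number of iterations is at least $p^{\kappa-o(1)}$.

**Theorem 2.** *In Model R under (4.3), all three parts of Theorem 1 hold with $\kappa_\nu$ in place of $\kappa$.*

Call $\mathcal E$ *acyclic* if each of its subfamilies can be arranged as the nodes of a tree in which the sets containing any given element form a connected subtree. Examples are families whose members are pairwise nested or disjoint, and families consisting of singletons and the edges of a forest. The patterns in Sections 3.2 and 3.3 are acyclic.

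**Theorem 3.** *In Model W, assume (4.1) and (4.2), and let $\mathcal E$ be acyclic. For every $\varepsilon>0$, the set $S$ can be found, with probability converging uniformly to 1, using a total of $O(p^{\kappa+\varepsilon})$ fits, P-value evaluations and real arithmetic operations.*

By Theorem 1(b), this exponent of running time cannot be reduced.

### 4.2. Assumptions (4.2) and (4.3).

In both models the strengths are fixed finite numbers, and $\pi$ ranges over all injections.

> **(4.2)** For each nonempty $I\subseteq[r]$, the block $\theta_{\pi(I)}$, with coordinates labelled through $\pi$, ranges over a class $\Theta_I$ that may depend on $p$. If $a_I=0$ then $0\in\Theta_I$. If $a_I>0$ then:
>
> (a) $P_{\pi(I)}\le p^{-a_I+o_P(1)}$, uniformly over $\Theta_I$ and $\pi$;
>
> (b) $\Theta_I$ contains all sign changes of some sequence $\theta^I$ with $\max_\ell(\theta^I_\ell)^2=O(\log p)$. When the signs are independent and uniform, the likelihood ratio $L$ of the resulting mixture against zero satisfies $L\le p^{a_I+o_P(1)}$ under the mixture.

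> **(4.3)** In (2.2), $n=p^{\nu+o(1)}$ with $0<\nu<\infty$, and $\gamma_I=\pm(2a_In^{-1}\log p)^{1/2}$ with fixed signs.

### 4.3. Discussion of assumptions.

Condition (4.1) is the statistical threshold. If one of its inequalities is strictly reversed, then $h_{\mathcal E}([r])>0$, and Lemma 5 below shows that $S$ cannot be found at any cost.

Condition (4.2) concerns the testing of one block at a time, and holds in the standard parametric and nonparametric cases.

**Lemma 1.** *Let $a>0$. Each of the following classes satisfies (4.2)(a) and (b) with strength $a$, for a suitable P-value.*

*(i) The sequences supported on a fixed finite set of coordinates, with $\sum_\ell\theta_\ell^2\ge2a\log p$.*

*(ii) The sequences with $(\theta_\ell^2)_\ell\in\mathcal C$, where $\mathcal C$ is a convex set of nonnegative summable sequences that has an element $s$ of least Euclidean norm, with $\|s\|^2=\{4a+o(1)\}\log p$ and $\max_\ell s_\ell\to0$.*

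Case (ii) is the usual setting for a Sobolev ellipsoid with an $L^2$ ball removed, and $s$ solves the extremal problem of Ingster and Suslina (2003). Tests for different $I$, and for different orderings of the variables in $J$, can be merged into one $P_J$ by Bonferroni's inequality. This loses only a constant factor.

Several ingredients of the proofs have precedents. Functions like $\Delta_b$, and their minima over supersets, appear in the work of Li *et al.* (2017) on circuits for subgraph detection. Revealing part of the support is a standard device in converse bounds (Scarlett and Cevher, 2017). Lemma 3 is the relative entropy argument used in adaptive sensing (Arias-Castro *et al.*, 2013).

## APPENDIX A: PROOFS OF THEOREMS

### A.1. Three lemmas.

**Lemma 2.** *If $b\ge b'$ coordinatewise then $h_b\le h_{b'}$. For any $b$ and $b'$, $|h_b-h_{b'}|\le2^{r+1}\max_I|b_I-b'_I|$.*

*Proof.* Let $K$ minimize $\Delta_{b'}$ among supersets of $I$, and let $B$ minimize $\Delta_b$. Then
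$$
h_b(I)\le\Delta_b(K\cup B)-\Delta_b(B)\le|K\setminus B|-\sum_{I'\subseteq K,\ I'\not\subseteq B}b'_{I'}
=\Delta_{b'}(K)-\Delta_{b'}(K\cap B)\le h_{b'}(I).
$$
The second claim is immediate from (3.1). ∎

**Lemma 3.** *Suppose that a finite or infinite Gaussian sequence with identity covariance is observed on finitely many adaptively chosen closed subspaces $V_1\subseteq\dots\subseteq V_k$. Let $\Pi_V$ denote projection on $V$. If $\|\Pi_{V_k}\mu\|^2\le\delta$ always, then adding $\mu$ to the mean changes the law of the observations by at most $\sqrt\delta/2$ in total variation.*

*Proof.* Put $V_0=\{0\}$. Given the past, the noise on $V_t\ominus V_{t-1}$ is standard Gaussian. Step $t$ therefore contributes $\frac12\|\Pi_{V_t\ominus V_{t-1}}\mu\|^2$ to the conditional relative entropy. These terms sum to at most $\delta/2$. Apply the chain rule and Pinsker's inequality. ∎

**Lemma 4.** *Consider Model R under (4.3), with any subfamily of the effects present. Fix $j\in S$ and write $g=\alpha+\beta X_j$, where $\alpha$ and $\beta$ do not involve $X_j$. The law of the sample is within $o(1)$, in total variation, of the law in which each row satisfies*
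$$
Y=\alpha+\zeta,\qquad X_j=\beta Y+\zeta',\tag{A.1}
$$
*where $\zeta$, $\zeta'$ and the other covariates are independent $N(0,1)$.*

*Proof.* Under the original law, given the other covariates, $Y$ is $N(\alpha,1+\beta^2)$. Given also $Y$, the variable $X_j$ is normal with mean $\beta(Y-\alpha)/(1+\beta^2)$ and variance $1/(1+\beta^2)$. This mean differs from $\beta Y$ by at most $|\beta(\alpha+\beta^2Y)|$. The relative entropy of one row with respect to (A.1) is therefore at most a constant times
$$
E(\beta^4+\alpha^2\beta^2+\beta^6Y^2)=O\{(\log p)^2/n^2\},
$$
because $\alpha$ and $\beta$ are $(n^{-1}\log p)^{1/2}$ times fixed polynomials. Sum over the rows and apply Pinsker's inequality. ∎

### A.2. Upper bounds in Theorems 1 and 2.

For an $r$-set $T$, let $G_T$ be the product of $1/P_J$ over those $J\subseteq T$ that are not contained in $S$. We first show that, for each fixed $x\ge0$ and uniformly in $T$,
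$$
\Pr(G_T\ge p^x)\le p^{-x+o(1)}.\tag{A.2}
$$

In Model W, $\log G_T$ is stochastically smaller than a sum of $2^r$ independent standard exponential variables, which gives (A.2).

In Model R, $\log G_T=\frac12\sum_JZ_J^2$. For a unit vector $(u_J)$ indexed by the same sets, the variable $Y\sum_Ju_J\prod_{j\in J}X_j$ has mean zero, because each $J$ contains an irrelevant covariate. It has variance $1+o(1)$ and bounded moments of every order. Truncation at $n^{1/4}$ changes its mean, and the probability of any event concerning its $n$ copies, by $O(p^{-C})$ for every $C$. Bernstein's inequality then gives
$$
\Pr\Big\{\sum_Ju_JZ_J\ge(2x\log p)^{1/2}\Big\}\le p^{-x+o(1)}.
$$
Taking an arbitrarily fine fixed net of unit vectors proves (A.2).

Fix a small $\eta>0$. For $B\subseteq[r]$, let $U_B$ be the sum of $G_T$ over the sets with $T\cap S=\pi(B)$. Apply (A.2) and Markov's inequality at each point $x$ of a grid on $[0,r+1]$ with spacing at most $\eta/3$. With probability converging to 1, at most $p^{r-|B|-x+\eta/3}$ of these sets have $G_T\ge p^x$, at every grid point. In particular, none has $G_T\ge p^{r+1}$. Summing over the grid gives the first of the following bounds, which hold with probability converging uniformly to 1:
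$$
U_B\le p^{r-|B|+\eta}\quad\text{for all }B,\qquad 1/P_{\pi(I)}\ge p^{a_I-\eta}\quad\text{for all }I.\tag{A.3}
$$
The second bound follows from (4.2)(a) in Model W, and from $Z_{\pi(I)}=n^{1/2}\gamma_I+O_P(1)$ in Model R.

Condition on data satisfying (A.3). At the start of any round, define $b_I\ge0$ by $e(\pi(I))=p^{b_I}$. Since $1\le e(J)\le1/P_J$ for all $J$, the total weight is at most
$$
\sum_Bp^{|B|-\Delta_b(B)}U_B\le2^rp^{r-\min\Delta_b+\eta}.
$$
The sets containing $\pi(K)$ have total weight at least $\binom{p-|K|}{r-|K|}p^{|K|-\Delta_b(K)}$. Choosing the best $K\supseteq I$, we find that one draw $T$ satisfies
$$
\Pr\{T\supseteq\pi(I)\}\ge c\,p^{-h_b(I)-\eta},\tag{A.4}
$$
where $c>0$ depends only on $r$.

Suppose that $\pi(I')$ has been seen for every $I'\in F$. Then $b_{I'}\ge a_{I'}-\eta$ on $F$. By Lemma 2, if $\eta$ is small enough, the right side of (A.4) is at least $c\,p^{-h_F(I)-\varepsilon/2}$ for every $I$.

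Take $q=\lceil p^{w+\varepsilon}\rceil$ and suppose that $c_F(I)\le w$. If $h_F(I)\le w$, the next round fits a superset of $\pi(I)$ with probability converging to 1. Otherwise $\lfloor q/n\rfloor\ge p^{h_F(\{i\})+\varepsilon-o(1)}$ for every $i\in I$, and the next round reads all columns of $\pi(I)$ with probability converging to 1. By induction, all effects in $F(w)$ are seen within $2^r-1$ rounds.

For part (c), draw $\lceil p^{h+\varepsilon}\rceil$ further sets without fitting them, and list their subsets. By (A.4), the list includes $\pi(K)$ with probability converging to 1.

For part (a), take $w=\kappa_\nu$, so that $F(w)=\mathcal E$. Condition (4.1) gives $h_{\mathcal E}([r])=0$, so the last round draws $S$ with probability converging to 1. If $T\ne S$ and $T\cap S=\pi(B)$, then the ratio of the final weight of $T$ to that of $S$ is at most
$$
U_B\prod_{I\not\subseteq B}P_{\pi(I)}\le p^{\,r-|B|-\sum_{I\not\subseteq B}a_I+2^r\eta}.
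$$
By (4.1), this is less than 1 for small $\eta$. ∎

### A.3. A lower bound for lists.

Choose $r$ disjoint groups of $m=\lfloor p/r\rfloor$ variables, and draw $\pi(i)$ uniformly from group $i$, independently for different $i$. For $F\subseteq\mathcal E$, let $\mathbb P_F$ be the joint law of $\pi$ and the data when only the effects in $F$ are present. In Model W these effects are the sequences $\theta^I$ in (4.2)(b), with independent random signs. The law $\mathbb P_{\mathcal E}$ is a mixture over the class, so it suffices to prove the lower bounds under $\mathbb P_{\mathcal E}$.

**Lemma 5.** *Fix $F\subseteq\mathcal E$, a nonempty $K\subseteq[r]$ and $\varepsilon>0$. Under $\mathbb P_F$, any list of at most $p^{h_F(K)-\varepsilon}$ sets includes $\pi(K)$ with probability converging to 0. The list may depend on all the data and on independent randomness.*

*Proof.* For a possible value $x$ of $\pi$, and for $A\subseteq[r]$, we define a positive density $f_A(x)$ of the data relative to pure noise.

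- In Model W, it is the product of the mixture likelihood ratios of the blocks $x(I)$, over $I\in F$ with $I\subseteq A$.
- In Model R, it is the conditional density of the responses given the columns $x(A)$, computed as if $\pi=x$, divided by the standard normal density.

Thus $f_{[r]}(x)$ is the likelihood of $x$, and $f_A(x)$ depends on $x$ only through its restriction to $A$.

Let $\mathcal D$ consist of $\pi$ and the blocks indexed by subsets of $S$ in Model W. In Model R, let it consist of $\pi$, the responses and the columns in $S$. If $x$ agrees with $\pi$ exactly on $A$, its other variables lie outside $S$. Integrating out the corresponding blocks or columns gives
$$
E\{f_{[r]}(x)\mid\mathcal D\}=f_A(\pi).\tag{A.5}
$$
Moreover, for $B\subseteq A$,
$$
\log\frac{f_A(\pi)}{f_B(\pi)}\le\Big\{\sum_{I\in F,\ I\subseteq A,\ I\not\subseteq B}a_I+o_P(1)\Big\}\log p.\tag{A.6}
$$
In Model W this is (4.2)(b). In Model R, apply Lemma 4 to remove the variables of $S\setminus\pi(A)$ one at a time. The law of the responses and the columns $\pi(A)$ is then within $o(1)$ of that for the regression function $g_A$ which keeps only the effects in $F$ contained in $A$. The ratio of the two densities therefore converges to 1 in probability, and
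$$
\log f_A(\pi)=\sum_{k=1}^n\big\{Y_kg_A(X_k)-\tfrac12g_A(X_k)^2\big\}+o_P(1)
=\Big\{\sum_{I\in F,\ I\subseteq A}a_I+o_P(1)\Big\}\log p.
$$
Here $X_k$ denotes the $k$th row. The last step uses the law of large numbers, the orthonormality of the monomials, and $\sum_k\zeta_kg_A(X_k)=O_P(\sqrt{\log p})$. This proves (A.6).

Now let $B$ minimize $\Delta_F$, and reveal the restriction of $\pi$ to $B$. Put
$$
M=m^{|B|-r}\sum_{x=\pi\text{ on }B}f_{[r]}(x),\qquad
M'=m^{|B|-r}\sum_{x=\pi\text{ on }B\cup K}f_{[r]}(x).
$$
The posterior probability of the true value of $\pi(K)$ is $M'/M$.

Given the revealed restriction, $M$ is the density of the data and $f_B(\pi)$ is another probability density. Hence
$$
\mathbb P_F\{M\le f_B(\pi)/\log p\}\le1/\log p.
$$
By (A.5) and (A.6),
$$
\frac{E(M'\mid\mathcal D)}{f_B(\pi)}
\le\sum_{A\supseteq B\cup K}m^{|B|-|A|}\frac{f_A(\pi)}{f_B(\pi)}
\le\sum_{A\supseteq B\cup K}p^{\Delta_F(B)-\Delta_F(A)+o_P(1)}
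\le p^{-h_F(K)+o_P(1)}.
$$
The conditional Markov inequality now shows that $M'/M\le p^{-h_F(K)+\varepsilon/2}$ with probability converging to 1. The members of the list whose posterior probabilities are this small have total posterior probability at most $p^{-\varepsilon/2}$. ∎

In Sections A.4 and A.5, fix $F=F(w)$ and a procedure of cost at most $p^w$. Call the effects in $\mathcal E\setminus F$ *missing*. Each missing $I$ has $c_F(I)>w$. We shall prove that
$$
\text{the laws of }(\pi,\text{output})\text{ under }\mathbb P_F\text{ and }\mathbb P_{\mathcal E}\text{ differ by }o(1)\text{ in total variation.}\tag{A.7}
$$
Together with Lemma 5, this gives the lower bound in part (c). If $w<\kappa_\nu$, then by (3.4) some $I$ is missing, and $h_F([r])\ge h_F(I)>w\ge0$. Part (b) follows by taking $K=[r]$ and a list of length one.

### A.4. Proof of (A.7) in Model W.

Identify $L^2([0,1]^p)$ with the sequence space in (2.1), and let $u_{J,\ell}$ be its coordinate vectors. Let $V$ be the closed span of all functionals observed by the procedure. Let $V'$ be the orthogonal complement, within $V$, of the blocks returned by fits. Then $\dim V'\le p^w$, so
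$$
\lambda_J=\sum_\ell\|\Pi_{V'}u_{J,\ell}\|^2\qquad\text{satisfies}\qquad\sum_J\lambda_J\le p^w.
$$
List every $J$ whose block was returned by a fit, and every $J$ with $\lambda_J\ge(\log p)^{-2}$. The list has at most $\{2^r+(\log p)^2\}p^w$ members. Each missing $I$ has $h_F(I)>w$. By Lemma 5, with $\mathbb P_F$-probability converging to 1, the list contains $\pi(I)$ for no missing $I$.

Let $\mu$ be the sum of the missing effects, placed according to $\pi$ and given independent random signs. Under $\mathbb P_F$ these signs are independent of $\pi$ and of the run of the procedure. On the event just described, averaging over the signs gives
$$
E_{\rm signs}\|\Pi_V\mu\|^2
=\sum_{I\text{ missing}}\sum_\ell(\theta^I_\ell)^2\,\|\Pi_{V'}u_{\pi(I),\ell}\|^2
=O(1/\log p).
$$
Thus $\|\Pi_V\mu\|\to0$ in $\mathbb P_F$-probability.

Fix $\delta>0$, and condition on $\pi$, all signs and the procedure's internal randomness. The data under $\mathbb P_F$ and $\mathbb P_{\mathcal E}$ are now Gaussian, with means differing by $\mu$. Stop the procedure just before any operation that would make the squared projection of $\mu$ on the observed subspace exceed $\delta$.

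By Lemma 3, the two laws of the stopped run differ by at most $\sqrt\delta/2$. After removing the conditioning, stopping has probability $o(1)$ under $\mathbb P_F$, and so at most $\sqrt\delta/2+o(1)$ under $\mathbb P_{\mathcal E}$. The distance in (A.7) is therefore at most $\sqrt\delta+o(1)$. Since $\delta$ is arbitrary, Theorem 1 is proved. ∎

### A.5. Proof of (A.7) in Model R.

Here the scores may outnumber the entries of the data matrix, so they cannot be treated as independent. We use instead the fact that every score involving a given column is linear in that column.

By (3.2), we can choose $\eta\in(0,\nu)$ and, for each missing $I$, an element $i(I)\in I$, such that
$$
h_F(I)>w,\qquad h_F(\{i(I)\})>w-\nu+2\eta.\tag{A.8}
$$
Put $d=\lfloor np^{-\eta}\rfloor$. Call a column *busy* if it has been read or has appeared in more than $d$ fits. There are at most $rp^w/d+p^w/n=p^{w-\nu+\eta+o(1)}$ busy columns.

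Stop the procedure just before any operation that, for some missing $I$, would fit a superset of $\pi(I)$ or make column $\pi(i(I))$ busy. Apply Lemma 5 and (A.8) to two lists made by the unstopped procedure: the subsets of fitted sets, and the busy columns. It follows that stopping has $\mathbb P_F$-probability $o(1)$.

It remains to show that the stopped run has almost the same law under $\mathbb P_F$ and $\mathbb P_{\mathcal E}$. Fix $\pi$ and add the missing effects one at a time. It suffices to show that each addition changes the law of the stopped run by $o(1)$, uniformly in $\pi$.

Consider the addition of $I$. Put $j=\pi(i(I))$ and $J_0=\pi(I)\setminus\{j\}$. By Lemma 4, we may replace the laws before and after the addition by their versions (A.1). These share the same $\alpha$, so the responses and all columns except $j$ have the same law in both.

For $J\subseteq[p]\setminus\{j\}$ with $|J|<r$, including $J=\emptyset$, let $v_J\in\mathbb R^n$ have entries $Y_k\prod_{l\in J}X_{kl}$. Given the responses and the other columns, column $j$ is Gaussian with identity covariance, and the addition shifts its mean by $\gamma_Iv_{J_0}$. The stopped procedure observes this column only through inner products with at most $D=2^rd$ of the vectors $v_J$, none of which has $J=J_0$.

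We claim that there is a constant $c>0$ for which, with probability converging to 1,
$$
\max_{J\ne J_0}|\langle v_J,v_{J_0}\rangle|\le n^{1/2}p^{\eta/4},\tag{A.9}
$$
$$
\Big\|\sum_Jt_Jv_J\Big\|^2\ge cn\|t\|^2\quad\text{for all }t\text{ with at most }D\text{ nonzero entries}.\tag{A.10}
$$

For (A.9), each inner product is a sum of $n$ independent terms with bounded moments of every order. Since $Y=\alpha+\zeta$ and distinct monomials are orthogonal, each term has mean $O(n^{-1}\log p)$. Rosenthal's inequality with a sufficiently high moment, and a union bound over at most $p^r$ sets, give (A.9).

For (A.10) we use the small-ball argument, as in Lecué and Mendelson (2017). If $\|t\|=1$, the variable $Y\sum_Jt_J\prod_{l\in J}X_l$ has second moment at least 1. Its fourth moment is bounded uniformly in $t$, by Gaussian hypercontractivity. By the Paley–Zygmund inequality, its absolute value is at least $\frac12$ with probability at least some $c_1>0$.

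As $t$ ranges over vectors with at most $D$ nonzero entries, the sets $\{z:|\langle t,z\rangle|\ge\frac12\}$ pick out at most
$$
p^{rD}(n+1)^{2D+2}=e^{o(n)}
$$
subsets of any $n$ points. By the Vapnik–Chervonenkis inequality, with probability converging to 1, every such unit vector $t$ gives at least $c_1n/2$ entries of $\sum_Jt_Jv_J$ with absolute value at least $\frac12$. This is (A.10) with $c=c_1/8$.

Let $V$ be the span of any $D$ or fewer vectors $v_J$ with $J\ne J_0$. By (A.10), their Gram matrix has least eigenvalue at least $cn$. Hence (A.9) gives
$$
\gamma_I^2\,\|\Pi_Vv_{J_0}\|^2\le\gamma_I^2\,\frac{Dnp^{\eta/2}}{cn}=O(p^{-\eta/2}\log p).
$$
This bound holds simultaneously for all subspaces that the stopped procedure might choose. Lemma 3, applied conditionally to column $j$, shows that the addition changes the law of the stopped run by $o(1)$. None of these bounds depends on $\pi$. This proves (A.7), and Theorem 2. ∎

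### A.6. Proof of Theorem 3.

Take $q=\lceil p^{\kappa+\varepsilon/2}\rceil$. Colour the variables independently and uniformly with colours $1,\dots,r$. Modify Step 2 so that it draws tuples $x$, with $x(i)$ of colour $i$, in proportion to
$$
\prod_{I\in\mathcal E}e(x(I))=\sum_{F\subseteq\mathcal E}\ \prod_{I\in F}\{e(x(I))-1\}.\tag{A.11}
$$
Each function $e-1$ is nonnegative and vanishes outside the $O(q)$ seen sets. Thus each term of (A.11) is a product of tables with $O(q)$ entries, and these tables can be arranged in a tree as in the definition of acyclicity.

Apply the standard message-passing method (Yannakakis, 1981). Working from the leaves, sum each table over the variables that it does not share with its parent, and multiply the result into the parent's table. No table grows. The sum at the root, multiplied by the sizes of the colour classes that occur in no table, is the mass of the term.

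To draw a tuple, choose a term in proportion to its mass, and then sample table entries conditionally from the root downwards. Choose the remaining variables uniformly from their colour classes. With sorted tables and cumulative sums, a round takes $O\{(p+q)\log p\}$ operations.

With probability $r^{-r}-o(1)$, each $\pi(i)$ has colour $i$ and every colour class has at least $p/(2r)$ members. On that event the derivation of (A.4) applies, with $b_I=0$ for $I\notin\mathcal E$. Indeed, omitting factors only decreases the total weight, and at least $\{p/(2r)\}^{r-|K|}$ tuples agree with $\pi$ on $K$. So $S$ is drawn with probability converging to 1.

Repeat with $\lceil\log p\rceil$ independent colourings, and apply Step 3, with the weights (2.3), to all sets drawn. By the last paragraph of Section A.2, the result is $S$ with probability converging to 1. Since $\kappa\ge1$, the total number of operations is $O(p^{\kappa+\varepsilon})$. If $\mathcal E$ is unknown, run the method for each of the finitely many acyclic families on $[r]$. ∎

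### A.7. Proof of Lemma 1.

For a sequence $\theta$ with independent uniform signs, the mixture likelihood ratio satisfies
$$
\log L=\sum_\ell\{\log\cosh(\theta_\ell Z_\ell)-\theta_\ell^2/2\}.\tag{A.12}
$$

(i) On the given coordinates, $\|Z\|\ge(2a\log p)^{1/2}-O_P(1)$ uniformly, so the chi-squared P-value is at most $p^{-a+o_P(1)}$. For (b), take a single nonzero coefficient $\theta_1=(2a\log p)^{1/2}$. Then
$$
\log L\le\theta_1|Z_1|-\theta_1^2/2=\{a+o_P(1)\}\log p.
$$

(ii) Put $Q=\frac12\sum_\ell s_\ell(Z_\ell^2-1)$. Under the null hypothesis,
$$
\log E_0e^Q=-\tfrac12\sum_\ell\{s_\ell+\log(1-s_\ell)\}=\{a+o(1)\}\log p.
$$
By Markov's inequality, $\min(1,e^{-Q}E_0e^Q)$ is a P-value.

For $\theta$ in the class, convexity and the minimality of $s$ give $EQ=\frac12\sum_\ell s_\ell\theta_\ell^2\ge\frac12\|s\|^2$. Also $\operatorname{var}Q=\sum_\ell s_\ell^2(\frac12+\theta_\ell^2)=O(EQ)$. Hence $Q\ge\{2a-o_P(1)\}\log p$ uniformly, which proves (a).

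For (b), take $\theta_\ell=\sqrt{s_\ell}$. Using $\log\cosh y\le y^2/2-y^4/12+y^6/45$ in (A.12), we obtain
$$
\log L\le Q-\tfrac1{12}\sum_\ell s_\ell^2Z_\ell^4+\tfrac1{45}\sum_\ell s_\ell^3Z_\ell^6.
$$
Under the mixture, the right side has mean $\{\frac12-\frac14+o(1)\}\|s\|^2=\{a+o(1)\}\log p$ and variance $O(\log p)$. Chebyshev's inequality proves (b). ∎
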